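# Limits of robust variable selection for the spatial autoregressive model with outliers and missing links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust methods for the spatial autoregressive model are meant to withstand both outliers and an inaccurate weight matrix. We determine how far they can withstand the two together. The network is directed with bounded degrees, and each of the $n$ units has $k\ge1$ unreported links. The covariates are Gaussian with known covariance, the coefficient vector is bounded, and the errors are contaminated normal with outlier scale $M$. Up to powers of $\log(3M)$, the minimax effective sample size for variable selection is
$$n/M^2+\min\{n,\;M/n^{k-1}\}.$$
The lower bound holds for every reported network in this class. An explicit selector attains it when $M$ is at most polynomial in $n$. With one missing link per unit, the worst scale is $n^{1/3}$, and the rate $n^{-1/2}$ deteriorates to $n^{-1/6}$. With two or more, no method is asymptotically better than guessing when $M=n^\theta$ and $1/2<\theta<k-1$, but larger outliers make selection possible again.

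**Keywords:** Spatial autoregressive model; Variable selection; Missing links; Exponential squared loss; Minimax lower bound

## 1. Introduction

Data observed on regions or networks are often described by the spatial autoregressive (SAR) model
$$Y=\rho WY+X\beta+\varepsilon, \tag{1}$$
where $W$ is a spatial weight matrix. In applications the errors may contain outliers, and the recorded network may differ from the one that generated the responses.

Song et al. (2021) addressed both defects by combining the exponential squared loss $\phi_\gamma(x)=1-\exp(-x^2/\gamma)$ of Wang et al. (2013) with the adaptive lasso. They state an oracle property for a correctly specified $W$. Their simulations show good selection under contaminated normal errors and, separately, under deleted or added links. They also single out the simultaneous presence of large noise and an inaccurate $W$ as a difficulty. We ask what any method can achieve in that situation.

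Later work treats the two defects one at a time. For a given weight matrix, Mutis et al. (2026) construct a Fisher-consistent redescending M-estimator. For mismeasured networks, Lewbel et al. (2024) show that sufficiently few link errors can be ignored, and Lewbel et al. (2025) correct two-stage least squares for fixed misclassification rates. Li et al. (2026) and Hayes and Levin (2026) exploit sparse or low-rank structure. The lower bounds of Hayes and Levin (2024) concern peer effects on networks with growing degrees. To our knowledge, no lower bound for $\beta$ describes how the two defects interact.

Several ideas from other settings are close to ours. Alqallaf et al. (2009) showed that linear combinations spread contamination across multivariate data. Detection under an unknown correspondence is studied in shuffled regression (Gong et al., 2026). Our search for hidden additive relations resembles planted $k$-SUM (Agrawal et al., 2023). Here, however, the numbers being summed are themselves generated by the hidden relations.

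Define the effective sample size
$$n_*=\frac{n}{M^2}+\min\Big\{n,\frac{M}{n^{k-1}}\Big\}. \tag{2}$$
Under the assumptions of Section 3, we obtain the following results.

1. Up to powers of $\log(3M)$, no method reliably selects coefficients smaller than $\sqrt{(\log p)/n_*}$ among $p$ covariates. This holds even if $\rho$ and the error law are known.
2. For $M$ at most polynomial in $n$, a selector built from exponential squared losses attains this threshold up to the same kind of factor. It works for every admissible placement of the missing links and knows neither $\rho$ nor the contamination parameters.
3. For $k\ge2$, there is a single error law, not depending on $n$, under which uniformly consistent selection is impossible. In contrast, if the reported lists contain all true links and boundedly many false ones, normal contamination leaves the root-$n$ rate intact up to a logarithm.

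Section 2 describes the model and the selector. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$, $Y(F)=\sum_{j\in F}Y_j$ and $L=\log(3M)$. The standard normal density is $\varphi$, the coordinate vectors are $\mathbf e_j$, and $I(\cdot\,;\cdot)$ denotes mutual information.

## 2. Model and variable selection

### 2.1. Spatial autoregressive model with missing links

Unit $i$ has a reported neighbour set $A_i\subset[n]\setminus\{i\}$. It also has an unobserved set $J_i\subset[n]\setminus(A_i\cup\{i\})$ of $k$ further neighbours. With $d_i=|A_i|$, the true weights in (1) are
$$W_{ij}=\frac{\mathbf 1\{j\in A_i\cup J_i\}}{d_i+k}.$$
The errors are independent with common law
$$(1-\delta)\,\mathcal N(0,1)+\delta\,\mathcal N(\mu,M^2). \tag{3}$$
A unit whose error comes from the second component is an *outlier*. A selector observes $X$, $Y$ and the sets $A_i$, and estimates $\operatorname{supp}\beta$.

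### 2.2. Variable selection method

For $K\ge1$, we combine the scores of the exponential squared loss over a range of tuning parameters:
$$\psi_K(x)=\frac12\int_1^K\phi'_{s^2}(x)\,ds=\int_{x/K}^{x}e^{-s^2}ds .$$
This score redescends slowly. It satisfies
$$|\psi_K|\le1,\qquad|\psi_K'|\le1,\qquad\psi_K'(x)\ge e^{-x^2}-1/K,\qquad\int|\psi_K|\le K. \tag{4}$$

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For a trial value $\tilde\rho$, put $R_i=Y_i-\tilde\rho\,Y(A_i)/(d_i+k)$. For a trial scale $m$, define $g\in\mathbb R^n$ by
$$g_i=\sum_{J}\chi\Big(\frac{R_i}{m}\Big)\Big\{\prod_{j\in J}\chi\Big(\frac{Y_j}{m}\Big)\Big\}\,\psi_K\Big(R_i-\frac{\tilde\rho\,Y(J)}{d_i+k}\Big). \tag{5}$$
The sum runs over all $k$-subsets $J$ of $[n]\setminus(A_i\cup\{i\})$, that is, over all completions of the reported list.

Let the list $\mathcal L$ consist of $Y$ and of the vectors (5) for

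- $K\in[n]$;
- $m\in\{1,2,4,\dots,2^n\}$;
- all multiples $\tilde\rho\in[0,1]$ of $1/\lceil n^{k+2}(1+\|Y\|_\infty)\rceil$.

Give $Y$ the weight $\pi_Y=1/2$, and divide the remaining weight $1/2$ equally among the other vectors.

Let $\Sigma$ be the covariance matrix of a row of $X$. Let $\tilde X_j$ be column $j$ of $X\Sigma^{-1}$ divided by $\sqrt{(\Sigma^{-1})_{jj}}$. At level $\alpha\in(0,1)$, select
$$\hat{\mathcal S}=\Big\{j:\ |\langle\tilde X_j,g\rangle|>\|g\|_2\sqrt{2\log\frac{2p}{\alpha\pi_g}}\ \text{ for some }g\in\mathcal L\Big\}. \tag{6}$$
As in model-X inference (Candès et al., 2018), the calibration uses only the law of the covariates. For fixed $k$, the number of operations is polynomial in $n$, $p$ and $\|Y\|_\infty$.

## 3. Lower bounds and large sample properties

Fix $\rho,\delta\in(0,1)$, integers $k\ge1$ and $\Delta\ge k+1$, and a number $\Lambda\ge1$. All constants depend only on these five quantities. The values of $p$, $M$ and $\mu$ may vary with $n$.

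**Assumption 1.** We have $1\le d_i\le\Delta$, and each unit belongs to at most $\Delta$ of the sets $A_i$.

**Assumption 2.** Each unit belongs to at most $\Delta$ of the sets $J_i$. The collection of all such configurations $H=(J_1,\dots,J_n)$ is denoted by $\mathcal H_k$.

**Assumption 3.** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors. The matrix $\Sigma$ is known, has unit diagonal, and has eigenvalues in $[1/\Lambda,\Lambda]$. Also $\|\beta\|_2\le\Lambda$.

**Assumption 4.** The errors follow (3) independently of $X$, with $M\ge1$ and $|\mu|\le2M$.

Assumptions 1 and 2 make the row and column sums of $W$ uniformly bounded, so the lower bounds are not caused by hubs or growing degrees. Assumptions 3 and 4 include the covariate law and the contaminated error laws simulated by Song et al. (2021).

**Theorem 1 (Information bound).** *Suppose that Assumptions 1–4 hold, and draw $H$ uniformly from $\mathcal H_k$, independently of $(X,\varepsilon)$. There are constants $C_1$ and $n_0$ such that, for $n\ge n_0$,*
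$$I(X;Y)\le C_1L^{C_1}\,(\beta^T\Sigma\beta)\,n_* .$$
*The bound remains valid if a fixed vector $w$ with $\|w\|_\infty\le M$ is added to the right side of (1).*

**Corollary 1.** *Under Assumptions 1–4, let $n\ge n_0$, $p\ge2$ and $0<b\le\Lambda$, and put $I_b=C_1L^{C_1}b^2n_*$. The following bounds hold even for procedures that know $\rho,\delta,\mu,M$ and $b$.*

*(i) For every selector $\tilde{\mathcal S}$ there are $H\in\mathcal H_k$ and $\beta\in\{b\mathbf e_1,\dots,b\mathbf e_p\}$ such that*
$$P(\tilde{\mathcal S}=\operatorname{supp}\beta)\le\min\Big\{\frac1p+\sqrt{I_b/2},\ \frac{I_b+\log2}{\log p}\Big\}.$$
*In particular, this probability is at most $2/3$ if $I_b\le(\log p)/50$.*

*(ii) For every estimator $\hat\beta$ there are $H\in\mathcal H_k$ and $\beta\in\{b\mathbf e_1,-b\mathbf e_1\}$ such that $P(|\hat\beta_1-\beta_1|<b)\le\frac12+\sqrt{I_b/2}$.*

**Theorem 2 (Attainment).** *Suppose that Assumptions 1–4 hold and $M\le n^\Lambda$. There is a constant $C_2$ such that, if every nonzero coefficient satisfies $|\beta_j|\ge b$ and*
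$$b^2n_*\ge C_2L^{C_2}\log(2p/\alpha), \tag{7}$$
*then the selector (6) satisfies $P(\hat{\mathcal S}\ne\operatorname{supp}\beta)\le\alpha+o(1)$ as $n\to\infty$. The remainder is uniform over the reported network, $H\in\mathcal H_k$, $\beta$, $p$, $M$ and $\mu$.*

The two terms of (2) have an informal explanation. After the reported neighbours are removed, the residual of unit $i$ still contains one of about $n^k$ sums $Y(J)$. Outliers propagate through the network and spread these sums over a range of order $M$. The smooth outline of their distribution carries information $M^{-2}$ per unit. Its granularity carries $M/n^k$, which increases as the sums move apart.

The failure for $k\ge2$ does not require the error law to change with $n$.

**Theorem 3 (A fixed error law).** *Fix $k\ge2$, $p\ge2$ and $b\in(0,\Lambda]$. There is a symmetric distribution $F_0$ with the following property. Suppose that Assumptions 1–3 hold and that the errors are drawn independently from $(1-\delta)\mathcal N(0,1)+\delta F_0$, independently of $X$. Then, for every sequence of reported networks and selectors,*
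$$\liminf_{n\to\infty}\ \min_{H\in\mathcal H_k,\ j\le p}\ P_{H,\,b\mathbf e_j}(\tilde{\mathcal S}=\{j\})\le1/p .$$

False links behave differently from missing ones.

**Proposition 1.** *Suppose that Assumptions 1, 3 and 4 hold and $M\le n^\Lambda$. Let $W$ be the row-normalized adjacency matrix of any directed network with out-degrees in $[1,\Delta]$ and in-degrees at most $\Delta$. Suppose that at least $n/\Lambda$ of the lists $A_i$ contain all true neighbours of $i$, possibly along with false ones. Replace (5) by*
$$g_i=\sum_{\emptyset\ne F\subseteq A_i}\psi_K\big(Y_i-\tilde\rho\,Y(F)/|F|\big).$$
*Then (6) recovers $\operatorname{supp}\beta$ with probability at least $1-\alpha-o(1)$, provided that all nonzero coefficients satisfy $n\beta_j^2\ge C_3\log(np/\alpha)$ for a suitable constant $C_3$.*

## 4. Examples

### 4.1. Outliers of polynomial size

Let $M=n^\theta$ with $\theta\ge0$ fixed, and let $p\ge2$ be at most polynomial in $n$. Corollary 1 and Theorem 2 give the smallest selectable coefficient up to powers of $\log n$.

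| Missing links per unit | Range of $\theta$ | Smallest selectable coefficient |
|---|---|---|
| $k=1$ | $0\le\theta\le1/3$ | $n^{\theta-1/2}$ |
| $k=1$ | $1/3\le\theta\le1$ | $n^{-\theta/2}$ |
| $k\ge2$ | $0\le\theta<1/2$ | $n^{\theta-1/2}$ |
| $k\ge2$ | $1/2<\theta<k-1$ | no bounded coefficient |
| $k\ge2$ | $k-1<\theta\le k$ | $n^{(k-1-\theta)/2}$ |
| $k\ge1$ | $\theta\ge k$ | $n^{-1/2}$ |

For $k=1$ the worst case is $n^{-1/6}$, reached at $\theta=1/3$.

For $k=2$ and $M=n^{2/3}$, Theorem 1 gives $I(X;Y)\le n^{-1/3+o(1)}$. The whole response vector is then asymptotically independent of the whole design matrix, however small the fixed outlier fraction $\delta$ is.

When $M\le n^{k/3}$, the proof of Theorem 2 needs only the vector $g=Y$. In this range no robust loss improves on correlation screening by more than a power of $L$ in the minimax sense, although screening ignores both the network and the outliers.

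### 4.2. The block design

Song et al. (2021) simulate disjoint blocks of three units, with $\Sigma_{jl}=0.5^{|j-l|}$ and contamination $\mathcal N(10,6^2)$. This is the case $\mu=10$, $M=6$ of (3).

If the blocks are the reported network and each unit has $k$ unrecorded links that may point anywhere, Theorems 1 and 2 apply. If the blocks are known to contain all true links, or if links are only added and degrees stay bounded, Proposition 1 applies instead. The lower bound therefore concerns missing links whose location is unrestricted.

## 5. Conclusions and discussions

Under Assumptions 1–4, with $M$ at most polynomial in $n$, we reach the following conclusions.

- Outliers alone, or missing links alone, leave the root-$n$ selection threshold unchanged up to logarithms.
- Together they replace $n$ by $n_*$, which is not monotone in the outlier scale.
- One missing link per unit slows selection. Two can make it impossible, so no choice of loss, penalty or algorithm has an oracle property uniformly over both defects.

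The powers of $L$ in the two bounds are not matched. The upper bound uses normal contamination and a known Gaussian covariate law. We do not know whether $n^{-1/6}$ remains attainable for $k=1$ under arbitrary contamination. Undirected missing links are also left open.

## Appendix. Proof of theorems

### Preliminaries

The constants $c,C>0$ may change from line to line, and $x\lesssim y$ means $x\le CL^Cy$. Put
$$a_i=\frac{\rho}{d_i+k},\qquad a=\frac{\rho}{\Delta+k},\qquad S=(I_n-\rho W)^{-1}=\sum_{l\ge0}\rho^lW^l .$$
The series, together with a decomposition of paths at their first visit to $i$, gives
$$0\le S_{ji}\le S_{ii},\qquad S_{ii}\ge1,\qquad\sum_rS_{jr}=\frac1{1-\rho}. \tag{A.1}$$
Let $\mathcal R_l(j)$ be the set of units reached from $j$ by directed paths of length at most $l$. Then
$$S_{jr}\ge a^l\ \text{ for }r\in\mathcal R_l(j),\qquad\sum_{r\notin\mathcal R_l(j)}S_{jr}\le\frac{\rho^l}{1-\rho}. \tag{A.2}$$
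The column sums of $W^l$ are at most $\min\{n,\Delta^l\}\le n^{1-c}\Delta^{cl}$. Choosing $c\in(0,1)$ with $\rho\Delta^c<1$, and using the row sums in (A.1), we obtain
$$\max_r\sum_jS_{jr}\le Cn^{1-c},\qquad\|S\|_{\rm op}^2\le Cn^{1-c},\qquad\|S\|_F^2\le Cn. \tag{A.3}$$

Let $q=\lceil\log_2(2L/\delta)\rceil$. Let $t$ be the least integer with $t\ge2q$ and $\rho^t\le1/L$. Let $T$ be the least integer with $T\ge t+2$ and
$$\epsilon_T:=\frac{\rho^T}{1-\rho}\le\frac{(1-\rho)\,a^{2t+2}}8. \tag{A.4}$$
Call $j$ *exposed* if $\mathcal R_t(j)$ contains an outlier. Call two units *close* if their distance is at most $2T$ when link directions are ignored. At most $Q=(4\Delta+1)^{2T}$ units are close to a given unit. Since $T\le C(1+\log L)$, we have $Q\lesssim1$ and $a^{-t}\lesssim1$.

**Lemma 1.** *If $H$ is uniform on $\mathcal H_k$ and $n\ge n_0$, then $P(j\text{ is not exposed})\lesssim M^{-2}+n^{-k}$ for every $j$.*

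**Proof.** Order each $J_r$ uniformly at random, which creates $nk$ slots. At most $kn/(k+1)$ units can already belong to $\Delta$ missing sets. Given all other slots, the endpoint in a slot is therefore uniform on at least $cn$ units. If slots are revealed adaptively, each possible value of the next slot consequently has conditional probability at most $C/n$.

For every unit $r$ fix some $r^+\in A_r$. We grow a binary tree of depth $q$ rooted at $j$, starting with $j$ and $j^+$ marked. To process a vertex $r$, reveal the $2k$ slots of $r$ and $r^+$ one at a time. An endpoint $s$ is *fresh* if neither $s$ nor $s^+$ is marked, in which case we mark both. Take two fresh endpoints as the children of $r$, and stop if this is impossible.

At most $2k2^q$ slots are revealed, and none is revealed twice. By Assumption 1, each fails to be fresh with conditional probability at most $C2^q/n$. The probability of at least $k$ failures is thus at most $(C4^q/n)^k\lesssim n^{-k}$.

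With fewer than $k$ failures, every processed vertex has at least $k+1\ge2$ fresh endpoints. The tree is then complete, so $|\mathcal R_{2q}(j)|\ge2^q$. Given $H$, such a set contains no outlier with probability at most $e^{-\delta2^q}\le M^{-2}$. ∎

### Proof of Theorem 1

**Step 1. Reduction to one unit.** Put $x=X\beta\sim\mathcal N(0,s^2I_n)$, where $s^2=\beta^T\Sigma\beta$. We may assume $s>0$. Let $f$ be the density of (3). The conditional density of $Y$ is
$$\mathsf p(y\mid x)=E_H\Big[|\det(I_n-\rho W)|\prod_if\big((y-\rho Wy-x-w)_i\big)\Big].$$
Hence $\partial_{x_i}\log\mathsf p(Y\mid x)=E[-(f'/f)(\varepsilon_i)\mid x,Y]$.

For $\nu_0=\mathcal N(0,s^2I_n)$, the logarithmic Sobolev inequality of Gross (1975) states that
$$\mathrm{KL}(\nu\,\|\,\nu_0)\le\frac{s^2}2E_\nu\Big\|\nabla\log\frac{d\nu}{d\nu_0}\Big\|_2^2 .$$
Apply it to the law of $x$ given $Y$, as in Aras et al. (2019). This gives
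$$I(X;Y)=I(x;Y)\le\frac{s^2}2\sum_i\mathcal I_i,\qquad\mathcal I_i=E\big(E[(f'/f)(\varepsilon_i)\mid x,Y]\big)^2. \tag{A.5}$$

Fix $i$, and let $B_r$ indicate that unit $r$ is an outlier. Write $\varepsilon_i=z$ if $B_i=0$ and $\varepsilon_i=\mu+Mz$ if $B_i=1$, with $z$ standard normal. Put $\tilde z=(1-B_i)z$. Then
$$-(f'/f)(\varepsilon_i)=E[\tilde z+B_iz/M\mid\varepsilon_i].$$
The pair $(B_i,z)$ is independent of $(x,Y)$ given $\varepsilon_i$. Therefore $\mathcal I_i\le1$ and $\mathcal I_i\le2M^{-2}+2E(E[\tilde z\mid x,Y])^2$. It suffices to prove
$$E\big(E[\tilde z\mid x,Y]\big)^2\lesssim M^{-2}+M/n^k. \tag{A.6}$$
By Jensen's inequality, we may enlarge the conditioning information on the left.

**Step 2. Removing the equation of unit $i$.** This step follows the idea of the cavity method of statistical physics. Let $W^\circ$ be $W$ with row $i$ set to zero, and put $S^\circ=(I_n-\rho W^\circ)^{-1}$. The bounds (A.2) hold for $S^\circ$ with the paths of $W^\circ$. Also $0\le S^\circ_{ji}\le1$, because such paths stop at $i$.

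The equations of the other units give
$$Y_j=S^\circ_{ji}Y_i+\sum_{r\ne i}S^\circ_{jr}(x_r+w_r+\varepsilon_r). \tag{A.7}$$
Substituting into the equation of unit $i$ yields $c_{J_i}Y_i=\varepsilon_i+Z_{J_i}$. Here, for any candidate set $J$,
$$v_{Jr}=a_i\sum_{j\in A_i\cup J}S^\circ_{jr},\qquad c_J=1-v_{Ji},\qquad Z_J=x_i+w_i+\sum_{r\ne i}v_{Jr}(x_r+w_r+\varepsilon_r).$$
None of these quantities involves the actual set $J_i$. They satisfy $c_J\in[1-\rho,1]$, $v_{Jr}\ge0$ and $\sum_rv_{Jr}\le C$.

For each outlier $r\ne i$, split the error as $\varepsilon_r=\varepsilon_r'+(M/L)\zeta_r$, where $\zeta_r\sim\mathcal N(0,1)$ and $\varepsilon'_r\sim\mathcal N(\mu,M^2-M^2/L^2)$ are independent. For the other units put $\varepsilon_r'=\varepsilon_r$. Let
$$\mathcal F=\sigma\big(x,(J_r,B_r,\varepsilon_r')_{r\ne i}\big),$$
and let $Z_J'$ be $Z_J$ with $\varepsilon'$ in place of $\varepsilon$.

Given $\mathcal F$, the objects $J_i$, $\zeta$ and $(B_i,z)$ are independent. Moreover, $J_i$ is uniform on the family $\mathcal J$ of all $k$-subsets of a set of at least $cn$ units. By (A.7), $(x,Y)$ is determined by $\mathcal F$, $\zeta$ and $Y_i$.

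**Step 3. Localization.** In this proof, closeness is measured with the links from $i$ to $J_i$ deleted. Call a unit *defective* if it is neither close to $i$ nor exposed. Paths of length at most $t$ from a unit not close to $i$ never reach $i$, so defectiveness is determined by $\mathcal F$.

Call $J\in\mathcal J$ *good* if it contains no defective unit and $|Z_J'/c_J|\le ML$. We have $P(j\in J_i\mid\mathcal F)\le C/n$ for every $j$, so Lemma 1 controls the first requirement. Given $H$ and all the $B_r$, the variable $Z'_{J_i}$ is normal with absolute mean and standard deviation at most $CM$. The second requirement therefore fails with probability at most $Ce^{-cL^2}\le CM^{-2}$. Hence
$$P(J_i\text{ is not good})\lesssim M^{-2}+n^{-k}. \tag{A.8}$$

Partition the good sets into at most $2L+2$ classes according to the integer $l$ for which $Z_J'/c_J\in[lM,(l+1)M)$. We now condition on $\mathcal F$, $\zeta$, $Y_i$ and the class of $J_i$, with the sets that are not good forming one further class. That last class contributes at most the probability in (A.8) to (A.6).

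Fix $\mathcal F$ and a good class $\mathcal C$ with index $l$. Given $\zeta$ and $J_i\in\mathcal C$, the density of $Y_i$ is $D$, and the conditional mean of $\tilde z$ at $Y_i=y$ is $-(1-\delta)G(y)/D(y)$, where
$$D(y)=\frac1{|\mathcal C|}\sum_{J\in\mathcal C}c_Jf(c_Jy-Z_J),\qquad G(y)=\frac1{|\mathcal C|}\sum_{J\in\mathcal C}c_J\varphi'(c_Jy-Z_J).$$

Let $\mathcal E$ be the event that both of the following hold:

- at least half of the sets $J\in\mathcal C$ satisfy $|Z_J-Z_J'|\le M$;
- $|Y_i-lM|\le\{1+2/(1-\rho)\}M$.

On $\mathcal E$, at least half of the arguments $c_JY_i-Z_J$ have absolute value at most $CM$. The outlier component of $f$ then gives $D(Y_i)\ge c/M$.

Each $Z_J-Z_J'$ is centred normal with standard deviation at most $CM/L$. By Markov's inequality, the first condition fails with probability at most $4e^{-cL^2}$. If $B_i=0$, failure of the second requires $|z|>M$ or $|Z_{J_i}-Z'_{J_i}|>M$. The Cauchy–Schwarz inequality therefore gives
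$$E[\tilde z^2\mathbf 1_{\mathcal E^c}\mid\mathcal F,\ J_i\in\mathcal C]\le CM^{-2}.$$
The event $\mathcal E$ is determined by the conditioning information. Thus, given $\mathcal F$ and $J_i\in\mathcal C$, the expected squared conditional mean of $\tilde z$ is at most
$$CM^{-2}+CM\,E_\zeta\int G(y)^2dy. \tag{A.9}$$

**Step 4. The second moment of $G$.** Put $y_J=Z_J/c_J$, and let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density. Convolution of normal densities gives
$$E_\zeta\int c_Jc_{J'}\varphi'(c_Jy-Z_J)\,\varphi'(c_{J'}y-Z_{J'})\,dy=-\frac{\varphi_\tau''\big(E_\zeta[y_J-y_{J'}]\big)}{c_Jc_{J'}},$$
where $\tau^2=c_J^{-2}+c_{J'}^{-2}+\operatorname{Var}_\zeta(y_J-y_{J'})\ge1$. The absolute value of this expression is at most $C\tau^{-3}$.

Suppose that some $j\in J'$ is close to no unit of $J\cup\{i\}$. Since $J'$ is good, $j$ reaches an outlier $r$ in at most $t$ steps without passing through $i$. Thus $v_{J'r}\ge a^{t+1}$. The distance from $r$ to $A_i\cup J$ exceeds $T$, so $v_{Jr}\le\epsilon_T$. Considering the coefficient of $\zeta_r$ in $y_{J'}-y_J$ and using (A.4), we get
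$$\tau\ge\frac ML\Big(a^{t+1}-\frac{\epsilon_T}{1-\rho}\Big)\ge\frac{Ma^{t+1}}{2L}.$$

For each $J$, at most $\{(k+1)Q\}^k\lesssim1$ sets $J'$ have no such element. Therefore
$$E_\zeta\int G^2\lesssim M^{-3}+1/|\mathcal C|.$$
Insert this in (A.9), multiply by the class probability $|\mathcal C|/|\mathcal J|$, and sum over the good classes. Since there are at most $2L+2$ of them and $|\mathcal J|\ge cn^k$, the total is $\lesssim M^{-2}+M/n^k$. Together with (A.8), this proves (A.6). ∎

### Proof of Corollary 1

Draw $H$ uniformly, and let $P_\beta$ be the resulting law of $(X,Y)$. Since $\Sigma$ has unit diagonal, the product $P^0$ of the marginal laws of $X$ and $Y$ is the same for all $\beta=\pm b\mathbf e_j$. Theorem 1 gives $\mathrm{KL}(P_\beta\|P^0)\le I_b$. By Pinsker's inequality, the total variation distance is at most $\sqrt{I_b/2}$.

The events $\{\tilde{\mathcal S}=\{j\}\}$ are disjoint, so their average probability under $P^0$ is at most $1/p$. This gives the first bound in (i), and Fano's inequality gives the second. For the value $2/3$, use the first bound when $p<8$ and the second otherwise. Part (ii) follows in the same way from the disjoint events $\{|\hat\beta_1\mp b|<b\}$.

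These bounds hold on average over $H$ and $\beta$, and hence for some choice of them. The averaged bounds also hold in the presence of the offset $w$. ∎

### Proof of Theorem 2

We use Gaussian integration by parts, the Gaussian Poincaré inequality and the Efron–Stein inequality (see Boucheron et al., 2013). "With high probability" means with probability $1-o(1)$, uniformly in the stated parameters.

Fix $H$. Write $\varepsilon=z+o$, where $z\sim\mathcal N(0,I_n)$ and $o_r=B_r(\mu+\sqrt{M^2-1}\,\zeta_r)$ with independent standard normal $\zeta_r$. Put $u=X\beta+z$. Then $u\sim\mathcal N(0,\sigma^2I_n)$ with $1\le\sigma^2\le C$, and $Y=S(u+o)$.

**Step 1. It suffices to correlate with $u$.** Gaussian regression gives
$$\tilde X_j=\frac{\beta_j}{\sigma^2\sqrt{(\Sigma^{-1})_{jj}}}\,u+\xi_j .$$
Here $\xi_j$ is independent of $(u,o)$ and has independent centred normal entries of variance at most one. The list $\mathcal L$ is a function of $Y$. By a union bound, with probability at least $1-\alpha$, no $|\langle\xi_j,g\rangle|$ exceeds its threshold in (6).

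On this event no inactive variable is selected. All active variables are selected if some $g\in\mathcal L$ satisfies
$$b^2\,\frac{\langle u,g\rangle^2}{\|g\|_2^2}\ge C\log\frac{2p}{\alpha\pi_g}. \tag{A.10}$$
We may assume $\beta\neq0$, so that $b\le\Lambda$. Put
$$M_1=(\log n)^{C_0}\max\{n^{k/3},n^{k-1}\}.$$
The constant $C_0$ is chosen in Step 5, and $C_2$ is chosen last.

**Step 2. The case $M<M_1$.** Here $M/n^{k-1}\lesssim1+n/M^2$. This is immediate if $M\le n^{1/3}$, and otherwise it follows from $\log n\le3L$. For large $C_2$, condition (7) therefore implies
$$n/M^2\ge L,\qquad b^2n/M^2\ge C'\log(2p/\alpha),$$
with $C'$ as large as we wish. The first inequality forces $n/M^2\to\infty$ uniformly.

By (A.1) and (A.3), $\langle u,Y\rangle$ has mean $\sigma^2\operatorname{tr}S\ge n$ and variance at most $CnM^2=o(n^2)$. Also $\|EY\|_2^2\le CnM^2$. The quadratic form $\|Y-EY\|_2^2$ has mean at most $CnM^2$ and variance at most $CM^4\|S^TS\|_F^2=o(n^2M^4)$.

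With high probability, therefore, $\langle u,Y\rangle^2/\|Y\|_2^2\ge cn/M^2$. So (A.10) holds with $g=Y$.

**Step 3. The case $M\ge M_1$: decomposition.** Now $L\asymp\log n$. Let $g$ be the vector (5) with $\tilde\rho=\rho$, $K=\lceil LQ^k\rceil$, and $m$ the power of two in $[M,2M)$. We prove that, with high probability,
$$\langle u,g\rangle\ge cn,\qquad\|g\|_2^2\lesssim n(1+n^k/M). \tag{A.11}$$

This suffices. Rounding $\rho$ to the grid changes $g$ by at most $Cn^{-3/2}$ in norm, and $\log|\mathcal L|\le CL$ with high probability. Also $n_*\le2\min\{n,M/n^{k-1}\}$, since $M^3\ge n^k$. Thus (7) and (A.11) imply (A.10).

Write the summand in (5) as $h_{iJ}=\omega_{iJ}\psi_K(e_{iJ})$, where $\omega_{iJ}$ is the product of the cutoffs and $e_{iJ}=R_i-a_iY(J)$. The model gives $R_i=u_i+o_i+a_iY(J_i)$. Hence the coefficient of $u_r+o_r$ in $e_{iJ}$ is
$$\kappa_{iJ,r}=\Big(\mathbf 1\{r=i\}+a_i\sum_{j\in J_i}S_{jr}\Big)-a_i\sum_{j\in J}S_{jr}. \tag{A.12}$$
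Both parts of this difference lie in $[0,1/(1-\rho)]$.

Call the pair $(i,J)$ *near* if all units of $J$ are close to $i$, *far* if none is, and *mixed* otherwise. Call it *live* if both of the following hold:

- all units of $J$ are exposed;
- $i$ is an outlier or some unit of $J_i$ is exposed.

For fixed $H$, liveness depends only on $B=(B_r)$.

With high probability, $\|u\|_\infty\le C\sqrt L$ and $\|o\|_\infty\le CM\sqrt L$. By (A.2) and $\rho^t\le1/L$, every unexposed unit then has $|Y_j|\le CM/\sqrt L$. The same bound holds for $|R_i|$ when the second liveness condition fails. For large $n$, the weight $\omega_{iJ}$ therefore vanishes for every pair that is not live.

On this event $g=g^0+g^1$, where $g^0$ sums all near pairs and $g^1$ sums the live pairs that are not near.

**Step 4. The near pairs give the signal.** We have $|g_i^0|\le Q^k$. The coordinate $g^0_i$ depends only on responses close to $i$, with partial derivatives at most $CQ^k$. Poincaré's inequality and (A.3) give
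$$\operatorname{Var}(\langle u,g^0\rangle\mid o)\le\sigma^2E\big[\|\nabla_u\langle u,g^0\rangle\|_2^2\mid o\big]\lesssim n(1+\|S\|_{\rm op}^2),$$
so this variance is $o(n^2)$.

By (A.1),
$$\kappa_{iJ,i}=S_{ii}-a_i\sum_{j\in A_i\cup J}S_{ji}\ge1-\rho\quad\text{for every }J.$$
Also $|\partial_{u_i}\omega_{iJ}|\le C/M$. The true pair $(i,J_i)$ is near and has $e_{iJ_i}=u_i+o_i$. Gaussian integration by parts and (4) therefore give
$$E[\langle u,g^0\rangle\mid o]\ge(1-\rho)E[V\mid o]-CnQ^k\Big(\frac1K+\frac1M\Big),\qquad V=\sum_i\omega_{iJ_i}e^{-(u_i+o_i)^2}. \tag{A.13}$$
The subtracted term is $o(n)$.

To bound $EV$, put $\eta=u+o$, which has independent coordinates, and fix $i$. By Markov's inequality, with probability at least $1/2$ the coordinates outside $J_i\cup\{i\}$ contribute at most $CM$ in absolute value to each $Y_j$ with $j\in J_i$. Independently, for any constant $C'$, there is probability bounded away from zero that $|\eta_i|\le1$ and $\eta_j\ge C'M$ for all $j\in J_i$. For large $C'$, these events and (A.1) give $Y_j\ge5M/a$ for $j\in J_i$ and $R_i\ge4M$. Then $\omega_{iJ_i}=1$. Hence $EV\ge cn$.

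Replacing $\eta_r$ by an independent copy $\eta_r'$ changes $V$ by at most
$$1+CM^{-1}|\eta_r-\eta_r'|\sum_jS_{jr}.$$
The Efron–Stein inequality, (A.1) and (A.3) give $\operatorname{Var}V\le C\sum_r(\sum_jS_{jr})^2=o(n^2)$. The same bound holds for the variance of $E[V\mid o]$. With (A.13), we conclude that $\langle u,g^0\rangle\ge cn$ with high probability.

**Step 5. The other pairs.** Condition on $B$, and consider only live pairs that are not near.

The *anchors* of $(i,J)$ are the units of $J\cup\{i\}$. By liveness, each anchor has a *witness*: an outlier within distance $t+1$ at which the corresponding part of (A.12) is at least $a^{t+1}$. The first part corresponds to $i$, and the second to the units of $J$.

An anchor $j\in J$ is *free* if it is not close to $i$. The anchor $i$ is *free* if the pair is far. Every pair under consideration has a free anchor. At its witness $r$, the other part of (A.12) is at most $\epsilon_T$, so $|\kappa_{iJ,r}|\ge a^{t+1}/2$. Integrating over $\zeta_r$ alone, the density of $e_{iJ}$ is $\lesssim1/M$. By (4),
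$$E[\,|h_{iJ}|\mid u,B]\lesssim1/M. \tag{A.14}$$

Say that $(i',J')$ is *separated* from $(i,J)$ if it has a free anchor that is close to no anchor of $(i,J)$. Let $r'$ be the witness of that anchor, and let $r$ be as above. Consider
$$\begin{pmatrix}\kappa_{iJ,r}&\kappa_{iJ,r'}\\ \kappa_{i'J',r}&\kappa_{i'J',r'}\end{pmatrix}.$$
In absolute value, the diagonal entries are at least $a^{t+1}/2$ and the upper right entry is at most $\epsilon_T$. By (A.4), the determinant has absolute value at least $a^{2t+2}/8$. Thus $r\ne r'$, and the inverse matrix has norm $\lesssim1$.

Note that $\psi_K=\Psi'$, where
$$\Psi(x)=-\frac12\int_1^Ke^{-x^2/s^2}ds$$
is a Schwartz function with $\int|\Psi|\le K^2\lesssim1$. Fix all variables except $(\zeta_r,\zeta_{r'})$. Let $\Phi$ be a function of these two whose derivatives of orders zero to four are bounded by $C$.

Change variables to $(e_{iJ},e_{i'J'})$ and integrate by parts, moving all derivatives from $\Psi$ onto $\Phi$ times the normal density. The Jacobian is $\lesssim M^{-2}$, and each derivative supplies a further factor $\lesssim M^{-1}$. Hence
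$$\big|E\,\Phi\,\Psi^{(l)}(e_{iJ})\Psi^{(l')}(e_{i'J'})\big|\lesssim M^{-2-l-l'}\qquad(l+l'\le4).$$

Since $m\ge M$, the product $\omega_{iJ}\omega_{i'J'}$ is such a function $\Phi$. A derivative in $u$ either raises $l$ or $l'$ by one, with a bounded coefficient, or falls on the cutoffs and supplies a factor $1/m$. For separated pairs we obtain
$$\big|E[h_{iJ}h_{i'J'}\mid u,B]\big|\lesssim M^{-4},\qquad\big|E[\partial_{u_i}\partial_{u_{i'}}(h_{iJ}h_{i'J'})\mid u,B]\big|\lesssim M^{-6}. \tag{A.15}$$

*The norm.* If $(i,J')$ is not separated from $(i,J)$, every unit of $J'$ is close to a unit of $J\cup\{i\}$. There are $\lesssim1$ such sets $J'$. By (A.14), (A.15) and $M^3\ge n^k$,
$$E(g_i^1)^2\lesssim n^k/M+n^{2k}/M^4\le2n^k/M.$$
Markov's inequality, with one extra factor $L$, and the bound $|g_i^0|\le Q^k$ prove the second part of (A.11).

*The mixed pairs.* There are at most $Qn^k$ of them. By (A.14), their contribution to $\langle u,g^1\rangle$ has expected absolute value $\lesssim n\cdot n^{k-1}/M$.

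*The far pairs.* All anchors of a far pair are free. Hence only $\lesssim1$ far pairs fail to be separated from a given one, and for these we use (A.14). For the others we use (A.15) and the Gaussian identity
$$E[u_iu_{i'}F(u)]=\sigma^4E[\partial_i\partial_{i'}F(u)]+\sigma^2\mathbf 1\{i=i'\}EF(u).$$
This gives
$$\frac1{n^2}E\Big(\sum_{\text{live, far}}u_ih_{iJ}\Big)^2\lesssim\Big(\frac{n^{k/3}}M\Big)^6+\frac{n^k}{M^3}\cdot\frac{n^{k-1}}M+\frac{n^{k-1}}M .$$

The powers of $L$ hidden in these bounds do not depend on $C_0$. For large $C_0$, both the mixed and the far contributions are therefore $o_P(n)$. With Step 4, this proves (A.11). ∎

### Proof of Theorem 3

Take each error to be an independent copy of
$$z+\sum_{l\ge1}B^{(l)}\big(N_l^{4/3}-1\big)^{1/2}\zeta^{(l)} .$$
Here $z$ and the $\zeta^{(l)}$ are standard normal, $B^{(l)}$ is Bernoulli with mean $\delta_l$, and all are independent. Set $N_0=1$. Given $N_{l-1}$, put $\delta_l=2^{-l}\delta/N_{l-1}$, and choose $N_l>N_{l-1}$ so large that the following hold at $n=N_l$ and $M=N_l^{2/3}$.

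- Corollary 1 applies with contamination fraction $\delta_l$, and $I_b\le1/l$. This is possible because $n_*\le2n^{-1/3}$ when $k\ge2$.
- The vector $w$ formed by components $1,\dots,l-1$ of the errors satisfies $\|w\|_\infty\le M$ with probability at least $1-1/l$. This is possible because its entries have a fixed sub-Gaussian law.

Since $\sum_l\delta_l\le\delta$, the series has finitely many nonzero terms almost surely, and its law has the required form.

At $n=N_l$, all components after the $l$th vanish at every unit with probability at least $1-2^{-l}$. Without them, and conditionally on $w$, the model is that of Theorem 1 with offset $w$. By the averaged form of Corollary 1, the success probability averaged over $H$ and $j$ is at most
$$1/p+(2l)^{-1/2}+1/l+2^{-l}.$$
Letting $l\to\infty$ completes the proof. ∎

### Proof of Proposition 1

The bounds (A.1) and (A.3), and Step 1 of the proof of Theorem 2, apply unchanged. Take $\tilde\rho=\rho$. Then $\|g\|_2\le2^\Delta\sqrt n$, and Poincaré's inequality gives $\operatorname{Var}(\langle u,g\rangle\mid o)=o(n^2)$.

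By (A.1), the derivative of $Y_i-\rho Y(F)/|F|$ with respect to $u_i$ lies in $[1-\rho,1/(1-\rho)]$ for every $F$. When $F$ is the true neighbour set, this residual equals $u_i+o_i$. Let $\mathcal U$ be the set of units that are not outliers and whose lists contain all their true neighbours. As in (A.13),
$$E[\langle u,g\rangle\mid o]\ge c|\mathcal U|-Cn/K .$$

With high probability $|\mathcal U|\ge(1-\delta)n/(2\Lambda)$. For a large constant $K$, it follows that $\langle u,g\rangle^2/\|g\|_2^2\ge cn$ with high probability. Rounding $\rho$ to the grid is again negligible, and $\log|\mathcal L|\le C\log n$ with high probability. Thus (A.10) holds. ∎
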